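# A Sharp Threshold on the Context Weight for Logo Matching with Random Contexts

Claude

*Autonomous unpublished manuscript*

***Abstract*—Context-dependent similarity (CDS) matches the $n$ interest points of a logo to the $m>n$ points of an image. It minimizes an energy made of a descriptor term, a context term of weight $\alpha$ and an entropy term of weight $\beta$. The existing guarantee concerns one point and takes the matches of its neighbors as known. We analyze the global minimizers of the energy itself. We assume bounded descriptor costs and a fixed number $q$ of context cells, assigned independently and uniformly. At least a fixed fraction of the logo points, $k$ in number, are visible and keep their mutual contexts exactly. For $k\ge(1+\varepsilon)\log_q(nm)$ and $n\to\infty$, we find an explicit sharp threshold for $\alpha/\beta$. Above it, with high probability, every global minimizer matches all visible points correctly. Below it, every global minimizer matches fewer than half of them. The threshold has order between $\log(nm)$ and $\log^{3/2}(nm)$. For sufficiently large weights the failure probability is at most $mq^{-2k+o(k)}$, an exponent that no procedure based on the contexts can improve.**

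***Index Terms*—Context-dependent similarity, logo matching, entropic regularization, sharp threshold.**

## I. Introduction and Related Work

A logo in a photograph is often partly hidden and surrounded by clutter. Many interest points of the photograph may then resemble a given point of the logo, and the arrangement of the neighboring points has to decide among them. Sahbi, Ballan, Serra and Del Bimbo [1] express this through an energy defined on probability distributions over candidate pairs. A pair is accepted when it holds at least half of the mass of its row. We ask when the minimizer of this energy, combined with this rule, returns the true correspondence.

### A. Related Work

The energy comes from the context-dependent kernels of [2]. The main theoretical result of [1], its Proposition 2, is a lower bound on the probability of matching one given point. The bound tends to one when the visible fraction $\tau$ satisfies $\tau\gg1/q$. Its derivation replaces the unknown similarity matrix, inside the context term, by counts of matches already found. It treats these counts as independent binomials and takes the descriptor term to be constant. It therefore does not describe the minimizer. Its explicit bound also contains an error (Section IV). With the counts given, the acceptance rule has the form of Forney's decoding rule with erasures [3].

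Without entropy, energies of this kind are close to the Motzkin–Straus program [4], which Pelillo [5] applied to matching through cliques of an association graph. Entropic smoothing of quadratic matching energies is used in graduated assignment [6]. Karumanchi, Rioux and Goldfeld [7] bound its effect on a fixed quadratic program as the entropy weight vanishes. For random instances, recovery guarantees are known for convex relaxations over the simplex [8] and the Birkhoff polytope [9]. These works do not locate the weight at which a nonconvex entropic energy begins to recover a planted matching.

The statistical limits of related models are better understood. Chatterjee and Diaconis [10] determine the logarithmic sizes at which random graphs have isomorphic induced subgraphs by chance. Huang, Song and Yang [11] obtain optimal rates for aligning partially correlated graphs. Shiu, Cheng and Wang [12] study the limits of locating a random subgraph in a larger graph. Our condition on $k$ is of this familiar type. We claim no novelty for it, or for the converse arguments in Appendix C.

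### B. Paper Contribution and Organization

We work with random contexts that have the cell probabilities used in [1], and we strengthen the guarantee of [1] in four ways.

- **No match is given in advance.** The result concerns every global minimizer, and all visible points at once.
- **The assumptions on occlusion and descriptors are weaker.** Any fixed $\tau>0$ is allowed. The descriptor costs may be any bounded array, even one chosen after the contexts are seen.
- **The required context weight is determined.** We find it to within a factor $1+o(1)$, and prove failure below it.
- **The success probability has the optimal exponent.** This holds for sufficiently large weights. When $m$ is exponential in $n$, it holds at any fixed factor above the threshold.

The third item is the main contribution. To our knowledge, no such threshold was known for this energy. The results are asymptotic, and they do not assert that a global minimizer can be computed efficiently.

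Section II defines the model and the critical weight. Section III states the matching guarantees, and Section IV compares them with [1]. The proofs are in the appendices.

## II. Context-Dependent Similarity

Fix an integer $q\ge2$ and constants $\tau\in(0,1]$, $\varepsilon\in(0,1)$ and $\Delta\ge0$. We let $n\to\infty$, with arbitrary integers $m>n$ and $\tau n\le k\le n$. Put
$$\ell=\log q,\qquad \sigma=1-1/q,\qquad L=\log(nm),\qquad W=\log k+\sqrt L .$$
Note that $\log k\le L/2\le\log m$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants, and $f\ll g$ means $f=o(g)$.

### A. Context

Let $X$ and $Y$ be the interest points of the logo and of the test image, with $|X|=n$ and $|Y|=m$. A set $V\subseteq X$ of $k$ points is visible, and an unknown injection $\pi:V\to Y$ gives their true partners. For the analysis we identify $x\in V$ with $\pi(x)$, so that $X\cap Y=V$.

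Each ordered pair $(w,w')$ of points of $X\cup Y$ receives an independent uniform label $a(w,w')\in\{1,\dots,q\}$. For distinct points of one image, this label is the cell of the context of $w$ that contains $w'$. The other labels, including $a(w,w)$, are unobserved. The adjacency matrices are
$$P_i(x,x')=\mathbb 1\{x\ne x',\ a(x,x')=i\},\qquad Q_i(y,y')=\mathbb 1\{y\ne y',\ a(y,y')=i\}.$$

A visible neighbor thus lies in a given cell of both contexts with probability $1/q$ for a true pair, and $1/q^2$ for a false pair. These are the probabilities behind the binomial laws of [1].

### B. Similarity Design

Let $U=X\times Y$, and let $M=\{(x,x):x\in V\}$ be the set of true pairs. We call $x$ the row and $y$ the column of $(x,y)$. For $\alpha\ge0$ and $\beta>0$, the CDS problem of [1] is
$$\min_{K\ge0,\ \|K\|_1=1}\ \operatorname{Tr}(KD^\top)+\beta\operatorname{Tr}(K\log K^\top)-\alpha\sum_{i=1}^q\operatorname{Tr}(KQ_iK^\top P_i^\top).\tag{1}$$
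We call the descriptor cost $D$ *admissible* if $0\le D_u/\beta\le\Delta$ for all $u\in U$. We write $\lambda=\alpha/\beta$.

For $u=(x,y)$ and $v=(x',y')$, let
$$\tilde B_{uv}=\tfrac12\mathbb 1\{a(x,x')\ne a(y,y')\}+\tfrac12\mathbb 1\{a(x',x)\ne a(y',y)\}.$$
Set $B_{uv}=1$ if $u$ and $v$ share a row or a column, and $B_{uv}=\tilde B_{uv}$ otherwise. Then
$$\tilde B_{uv}\le B_{uv}\le\tilde B_{uv}+\mathbb 1\{x=x'\}+\mathbb 1\{y=y'\}.\tag{2}$$
Write $B(\mu,\nu)=\sum_{u,v} B_{uv}\mu_u\nu_v$. The matrix $B$ is symmetric and restricts to the identity on $M$. For $\mu\ge0$, the value $B(\mu,\mu)$ is at least the sum of the squared column sums of $\mu$, hence at least $\|\mu\|_2^2$.

With $H$ the Shannon entropy, (1) is equivalent to maximizing
$$F(K)=\Phi(K)-\langle D/\beta,K\rangle,\qquad \Phi(K)=H(K)-\lambda B(K,K).\tag{3}$$

### C. Solution

Entropy has infinite slope at the boundary of the simplex. Every maximizer of (3) is therefore positive and satisfies the fixed-point equation of [1],
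$$K_u\ \propto\ \exp\big(-D_u/\beta-2\lambda(BK)_u\big).\tag{4}$$
For $k\ge L/\ell$, define the *critical weight*
$$\lambda_*=\max_{\substack{t\in\mathbb N,\ 1\le t\le L/(2\ell)\\ 0\le\delta\le1}}\ \frac{\delta(L-2\ell t)-\log k}{\sigma\delta^2+1/t-1/k}.\tag{5}$$

**Proposition 1.** *If $k\ge L/\ell$, then $\lambda_*\asymp L^2/W$. Moreover,*
$$\lambda_*\sim\frac{L^2}{4\sigma\log k}\ \text{ if }\log k\gg\sqrt L,\qquad \lambda_*\sim\frac{L^{3/2}}{\sqrt{54\,\sigma\ell}}\ \text{ if }\log k\ll\sqrt L\text{ and }k\gg L.$$

*Proof:* See Appendix A. ∎

## III. Logo Matching

Following [1], the pair $(x,y)$ is declared a match when
$$K_{x,y}\ \ge\ \sum_{y'\ne y}K_{x,y'}.\tag{6}$$

### A. Theoretical Guarantees

**Proposition 2 (main result).** *In the model of Section II, suppose that $k\ge(1+\varepsilon)\log_q(nm)$. There is $c=c(q,\varepsilon,\Delta)>0$ such that, with probability $1-O((nm)^{-1/2})$, the following hold simultaneously for all $\lambda$, all admissible $D$ and all global minimizers $K$ of (1).*

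*(i) If $\lambda\ge(1+\varepsilon)\lambda_*$, then*
$$\sum_{u\notin M}K_u\ \le\ e^{-c\lambda}\min_{v\in M}K_v.\tag{7}$$
*In particular, (6) matches every visible point to its true partner and to no other point.*

*(ii) If $\lambda\le(1-\varepsilon)\lambda_*$, then at most $\frac12\log_qm<k/2$ true pairs satisfy (6).*

*Proof:* See Appendix B. ∎

Let $p_{\rm fail}$ be the probability that, for some admissible $D$ and some global minimizer, some visible point is not matched to its true partner alone.

**Proposition 3.** *In the same model:*

*(i) Let $k\ge(1+\varepsilon)\log_q(nm)$. Suppose either that $\lambda\gg kL$, or that $k=O(L)$ and $\lambda\ge(1+\varepsilon)\lambda_*$. Then $p_{\rm fail}\le mq^{-2k+o(k)}$.*

*(ii) Let $\pi$ be uniformly random. Consider any procedure that sees $V$ and the adjacency matrices, and proposes one partner for each visible point. If $k\ge(1+\varepsilon)\log_q(nm)$, it makes an error with probability at least $mq^{-2k-o(k)}$. If $k\le(1-\varepsilon)\log_q(nm)$, the probability that it finds even one true partner tends to zero.*

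*Proof:* See Appendix C. ∎

### B. Properties and Considerations

The uniform distribution $K^M$ on the true pairs has value
$$\Phi_M=\log k-\lambda/k.$$
One might expect its main competitor to be the uniform distribution on $U$, which would give a threshold of order $L$. Formula (5) comes from a stronger competitor.

Put mass $1-\delta$ on a *core* of $t$ mutually consistent pairs. Spread the mass $\delta$ over a *halo*, made of the roughly $nmq^{-2t}$ false pairs that agree with the whole core. The halo gains entropy linearly in $\delta$, while its internal disagreements cost only about $\lambda\sigma\delta^2$. The resulting value is, to leading order,
$$\Psi=\max_{t,\delta}\big[\delta(L-2\ell t)-\lambda(\sigma\delta^2+1/t)\big],$$
with $t$ and $\delta$ ranging as in (5). The weight $\lambda_*$ is the point where $\Psi=\Phi_M$. Most of the proof consists in showing that no other distribution does appreciably better than these two.

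We do not claim that (6) rejects occluded points. They can be recognized from the row sums, since by (7) each occluded row is exponentially lighter than each visible row.

## IV. Comparison and Discussion

**The earlier bound.** Proposition 2 of [1] implies a failure probability of at most $2\nu$ for one point, where
$$\nu=(m-1)\left(\frac{q^2-1+e^{2\lambda}}{q^2-\tau q+\tau qe^{2\lambda}}\right)^{qn}.$$
This does not hold in the binomial model of [1]. There, the count of the true pair is zero with probability $(1-\tau/q)^{qn}$, and (6) then fails whenever $m\ge3$. For $q=64$, $\tau=1/2$ and $\lambda=1$, this probability exceeds $e^{-0.51n}$, whereas $2\nu\le2me^{-3n}$. The error is in equation (16) of [1], where the expectation of a reciprocal is replaced by the reciprocal of an expectation. Our proofs do not use that result.

**Setting of the weight.** Using counts of matches in place of a normalized $K$ amounts to multiplying $\lambda$ by about $k$. Even after this rescaling, a constant weight is insufficient when $m$ is exponential in $n$, because then $\lambda_*\asymp k^{3/2}$. This does not conflict with the experiments of [1], in which the descriptors are informative. With $\Delta$ fixed and $m\to\infty$, the context must do the work.

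**Scope.** As in the analysis of [1], we ignore the dependence between cell labels that planar geometry creates. We also assume that visible points keep their labels exactly. Weights above $\lambda_*$ lie outside the contraction regime of [1, Proposition 1], and we do not claim that iterating (4) reaches a global minimizer there.

## V. Conclusion

For independent random contexts, the global minimizer of the CDS energy recovers a partly occluded logo down to the statistical limit $k\sim\log_q(nm)$. It does so when the context weight exceeds the explicit threshold (5) by a fixed factor, and it fails when the weight is smaller by a fixed factor. Noisy labels, planar contexts and efficient minimization remain open.

## Appendix A: Proof of Proposition 1

Let $G$ and $J$ be the numerator and denominator in (5). Since $1/t\ge2\ell/L$ and $1/k\le\ell/L$,
$$J\ge\sigma\delta^2+\ell/L.\tag{8}$$
Hence $G/J\le\delta L/(\sigma\delta^2+\ell/L)\lesssim L^{3/2}$. When $G>0$ we also have
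$$G/J\le\frac{\delta L-\log k}{\sigma\delta^2}\le \frac{L^2}{4\sigma\log k}.$$
Conversely, $t=\lfloor L/(8\ell)\rfloor$ and $\delta=\min(1,2W/L)$ give $G\gtrsim W$ and $J\lesssim W^2/L^2$. Thus $\lambda_*\asymp L^2/W$.

If $\log k\gg\sqrt L$, take $\delta=2\log k/L$ and $t=\lceil\sqrt L/\delta\rceil$. Then $t=o(L)$ and $1/t=o(\delta^2)$, so the last upper bound is attained asymptotically.

Suppose $\log k\ll\sqrt L$ and $k\gg L$. By (8), deleting $\log k$ and $1/k$ from (5) changes the maximum by $o(L^{3/2})$. With $s=2\ell t/L$, maximizing over $\delta\ge0$ then gives $(1-s)\sqrt s\,L^{3/2}/\sqrt{8\sigma\ell}$. This is largest at $s=1/3$, where the optimal $\delta$ is less than one. ∎

For later use, the choice $\delta=1$, $t=\lceil\sqrt L\rceil$ shows that
$$\lambda_*\ge(1-o(1))\,L/(2\sigma).\tag{9}$$

## Appendix B: Proof of Proposition 2

Assume $k\ge(1+\varepsilon)L/\ell$. For a nonnegative vector $\mu$, write $|\mu|$ for its mass and $\hat\mu=\mu/|\mu|$. Terms multiplied by a zero mass are read as zero. Put
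$$T=\lfloor\tfrac12\log_qm\rfloor,\qquad\theta=L^{-7}.$$
The *signature* of a point $w$ on a set $C\subseteq Y$ is $(a(w,y),a(y,w))_{y\in C}$.

### A. Typical Contexts

We use four events.

**(E1)** Let $U_0\in\{U,M\}$, and let $r\ge L$ and $r'\ge1$ be integers. Let $\mu$ and $\nu$ be distributions on $U_0$ and $U\setminus M$, with column sums at most $1/r$ and $1/r'$ respectively. Then
$$|\tilde B(\mu,\nu)-\sigma|\le3\big(\log|U_0|/r'+L/r\big)^{1/2}.$$
The same holds with rows in place of columns.

**(E2)** For every $C\subseteq Y$ of size $t\le T$ and every signature on $C$, the number of points of $Y\setminus C$ with that signature differs from $\bar N=(m-t)q^{-2t}$ by at most $\bar N/2+L^3$.

**(E3)** No set $A\subseteq U$ with distinct columns satisfies
$$(1-\varepsilon/4)k+1\le|A|\le3k,\qquad|A\setminus M|\ge k^{7/8},\qquad\sum_{u\ne v\in A}B_{uv}\le k^{5/4}.$$

**(E4)** Every $u\notin M$ satisfies $\sum_{v\in M}B_{uv}\ge\kappa k$, where $\kappa>0$ is a small constant.

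**Lemma 1.** *(E1) and (E2) fail with probability $e^{-\omega(L)}$, and (E3) fails with probability $e^{-\Omega(k^{3/2})}$. (E4) fails with probability at most $nmq^{-2k}e^{(\gamma(\kappa)+o(1))k}$, where $\gamma(\kappa)\to0$ as $\kappa\to0$.*

*Proof:* Let $A\subseteq U$ and $A'\subseteq U\setminus M$ be fixed sets, each with distinct columns. Let $\mu$ and $\nu$ be uniform on them. We claim that
$$\Pr\big(|\tilde B(\mu,\nu)-\sigma|>\eta\big)\le4\exp\big(-\tfrac23\eta^2|A||A'|\big).\tag{10}$$
We use the coloring method of Janson [13]. A similar dependency digraph appears in [11].

Each element of $A\times A'$ compares a label $a(y,y')$ with a label $a(x,x')$. The pairs $(y,y')$ are all distinct, and $(x,x')\ne(y,y')$. Draw an arc from a comparison to the comparison, if any, whose pair $(y,y')$ equals the first one's pair $(x,x')$. There are no loops and all out-degrees are at most one, so the graph is 3-colorable.

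Within one color class, condition on all labels other than its labels $a(y,y')$. The disagreement indicators of the class become independent Bernoulli$(\sigma)$ variables. By Hölder's inequality and Hoeffding's lemma, the centered sum over all three classes has moment generating function at most $\exp(3s^2|A||A'|/8)$. Chernoff's bound, applied to both tails and both halves of $\tilde B$, gives (10). The argument for rows is symmetric.

*(E1).* Apply (10) to the at most $|U_0|^re^{Lr'}$ pairs of sets of sizes $r$ and $r'$, and sum over $r$ and $r'$. The failure probability is $O(k^{-5L})$. To pass to general $\mu$, note that $r$ times its vector of column sums is a convex combination of indicators of $r$-sets. Choosing a row in each selected column from the conditional law of $\mu$ expresses $\mu$ as a mixture of uniform distributions on $r$-sets with distinct columns. Do the same for $\nu$ and use bilinearity.

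*(E2).* Each count is binomial with mean $\bar N$. Bernstein's inequality gives failure probability $e^{-\Omega(L^3)}$, and there are $e^{O(L^2)}$ counts.

*(E3).* At most $(n+1)^ke^{jL}$ sets $A$ have exactly $j$ columns outside $V$. For such a set, at least $j(|A|-1)$ comparisons involve one of these columns. Given the labels on $X\times X$, they are independent and each agrees with probability $1/q$. The probability of at most $k^{5/4}$ disagreements is therefore at most $q^{-j(|A|-1)}e^{O(k^{5/4}\log k)}$. Since $(|A|-1)\ell-L\ge\varepsilon k\ell/4$, the sets with $j\ge\sqrt k$ contribute $e^{-\Omega(k^{3/2})}$. There are only $e^{O(k^{3/2})}$ sets with $j<\sqrt k$. By (10), with both sets equal to $A\setminus M$, each of them contributes $e^{-\Omega(k^{7/4})}$.

*(E4).* A false pair $(x,y)$ has at least $2k-4$ independent comparisons with the pairs $(v,v)$, $v\in V\setminus\{x,y\}$. Failure requires fewer than $2\kappa k$ disagreements among them. Take a union bound over their positions and over $(x,y)$. ∎

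Choose $\kappa$ with $\gamma(\kappa)<\ell/2$. Since $nm\le q^k$, all four events hold with probability $1-O((nm)^{-1/2})$.

The rest of the proof is deterministic on these events. If the proposition failed for arbitrarily large $n$, there would be a sequence of counterexamples. We may therefore argue along sequences and pass to subsequences freely.

We record one consequence of (E1). Let $\mu,\nu\ge0$ have mass at most one, with $\nu(M)=0$. If both have column sums at most $\theta$, or both have row sums at most $\theta$, then
$$B(\mu,\nu)\ge\sigma|\mu||\nu|-O(L^{-2}).\tag{11}$$
This is trivial if either mass is below $L^{-2}$. Otherwise normalize and take $r=r'=\lfloor L^5\rfloor$.

### B. Rigidity and Entropy

**Lemma 2.** *On (E3), if distributions $K$ satisfy $B(K,K)\le(1+o(1))/k$, then $\|K-K^M\|_1\to0$.*

*Proof:* Let $w_y$ be $k$ times the sum of column $y$. Then $\sum_yw_y=k$ and $\sum_yw_y^2\le(1+o(1))k$. Suppose that $K(U\setminus M)\ge\eta$ for a constant $\eta>0$.

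Select each column independently with probability $\min(1,2w_y)$. In each selected column, draw one pair from the conditional law of $K$. Call the resulting set $A$. For $0<s\le1$ we have $\min(1,2w)\ge2sw-s^2w^2$. Taking $s=1$ and $s=\eta$ gives
$$(1-o(1))k\le\mathbb E|A|\le2k,\qquad\mathbb E|A\setminus M|\ge(\eta^2-o(1))k.$$
Also $\mathbb E\sum_{u\ne v\in A}B_{uv}\le4k^2B(K,K)=O(k)$. By Chebyshev's and Markov's inequalities, some outcome violates (E3).

Hence $K(M)\to1$. It follows that $k\|K-K^M\|_2^2=k\|K\|_2^2-2K(M)+1\to0$. Cauchy–Schwarz on $M$ finishes the proof. ∎

Let $\mathrm{kl}$ denote binary relative entropy, and put $I(b)=2\,\mathrm{kl}(\min(b,\sigma)\,\|\,\sigma)$. This function is continuous and nonincreasing. It is positive for $b<\sigma$, and $I(0)=2\ell$.

**Lemma 3.** *For a distribution $\hat h$ on $U$, put $b(y)=\min_x(B\hat h)_{(x,y)}$. For every $C\subseteq Y$ with $|C|\le T$,*
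$$H(\hat h)\le L-\sum_{y\in C}I(b(y))+O(\log L).$$

*Proof:* Draw $(x,y)$ from $\hat h$. By (E2), each signature on $C$ is carried by at most $3L^3mq^{-2|C|}$ points of $Y$. The chain rule gives
$$H(\hat h)\le L-2\ell|C|+\sum_{y'\in C}\big[H(a(y,y')\mid x)+H(a(y',y)\mid x)\big]+O(\log L).$$
Fix $y'\in C$, and let $x'$ attain $b(y')$. Predict the two labels by $a(x,x')$ and $a(x',x)$. By (2), the error probabilities $e_1,e_2$ have average at most $b(y')$. Fano's inequality bounds the two conditional entropies by $\ell-\mathrm{kl}(e_1\|\sigma)$ and $\ell-\mathrm{kl}(e_2\|\sigma)$. By convexity, their sum is at most $2\ell-I(b(y'))$. ∎

### C. The Two Competing Values

In this subsection and the next, assume $L/5\le\lambda\lesssim\lambda_*$ and put $S=L^2/\lambda$. Proposition 1 gives $W\lesssim S$ and $\lambda\lesssim L^{3/2}$. Along a subsequence, we are in one of two regimes.

*Low regime: $\lambda\ll L^{3/2}$.* Here $\sqrt L=o(S)$ and $\Phi_M=\log k-o(S)$. Moreover,
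$$\Psi=\psi-o(S),\qquad\text{where}\quad\psi=\max_{0\le\delta\le1}(\delta L-\sigma\lambda\delta^2)\asymp S.$$
Indeed $\Psi\le\psi$, and the value $\psi-o(S)$ is reached with $t=\lceil\lambda/\sqrt L\rceil=o(L)$ and $\delta\lesssim L/\lambda$.

*High regime: $\lambda\asymp L^{3/2}$.* Here $S\asymp\sqrt L$. Thus $\log n=\log k+O(1)=O(\sqrt L)$ and $T\sim L/(2\ell)$.

**Lemma 4.** *(a) If $\lambda=(1+\varepsilon)\lambda_*$, then $\Phi_M-\Psi\gtrsim S$.*

*(b) If $L/5\le\lambda\le(1-\varepsilon)\lambda_*$, then $\Psi-\Phi_M\gtrsim S$ and $\max_K\Phi(K)\ge\Psi-o(S)$.*

*Proof:* We have $\Psi-\Phi_M=\max_{t,\delta}(G-\lambda J)$. By (8), $\lambda_*J\gtrsim W$ whenever $\delta L\ge\frac12\log k$.

(a) For these pairs $(t,\delta)$, we have $\lambda J-G\ge\varepsilon\lambda_*J\gtrsim W$. For the others, $\lambda J-G\ge\frac12\log k+\lambda_*\ell/L\gtrsim W$. Finally, $W\asymp S$.

(b) A maximizer of (5) has $\delta L>\log k$, so it gives $G-\lambda J\ge\varepsilon\lambda_*J\gtrsim W$. This proves the gap if $\lambda\asymp\lambda_*$. If $\lambda\ll\lambda_*$, then $W=o(S)$, and the choice $t=\lfloor L/(8\ell)\rfloor$, $\delta=L/(5\lambda)$ gives $G-\lambda J\gtrsim S$.

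Next, $\Psi-o(S)$ is attained with $\delta\lesssim L/\lambda$ and $t\le(1-c_1)T$ for some constant $c_1>0$. In the low regime this was noted above. In the high regime, the gap and $t\le k$ show that a maximizer has $\delta(L-2\ell t)-\sigma\lambda\delta^2\gtrsim S$. This forces $\delta\lesssim L/\lambda$ and $L-2\ell t\gtrsim L$.

Choose $C\subseteq V$ of size $t\le k/2$. For $x\in X\setminus C$, let $Y_x$ consist of the points of $Y\setminus(C\cup\{x\})$ that have the same signature on $C$ as $x$. By (E2),
$$|Y_x|\ge mq^{-2t}/4\ge m^{c_1}/4.$$
Let $\hat h$ choose $x$ uniformly in $X\setminus C$, and then $y$ uniformly in $Y_x$. Then $H(\hat h)\ge L-2\ell t-O(1)$. By (E1) and (2), $B(\hat h,\hat h)\le\sigma+o(1)$. The uniform distribution $\mu$ on $\{(v,v):v\in C\}$ satisfies $B(\mu,\mu)=1/t$ and $B(\mu,\hat h)=0$. Concavity of entropy now gives
$$\Phi\big((1-\delta)\mu+\delta\hat h\big)\ge\delta(L-2\ell t)-\lambda(\sigma\delta^2+1/t)-o(S).\qquad∎$$

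### D. Structure of Nearly Optimal Distributions

**Lemma 5.** *Suppose that $|\Phi_M-\Psi|\gtrsim S$ and $\Phi(K)\ge\max(\Phi_M,\Psi)-o(S)$. Along a subsequence, the following hold.*

*(a) If $\Phi_M>\Psi$, then one of two alternatives holds:*

- *(a1) $\lambda\gg L$ and $\|K-K^M\|_1\to0$;*
- *(a2) $\|K-g_0\|_1\to0$ for a distribution $g_0$ on $M$ whose largest entry is $o(1/L)$.*

*(b) If $\Psi>\Phi_M$, then $K=h+K'$ with $h,K'\ge0$. The vector $h$ vanishes on $M$, has column sums at most $\theta$, and has mass $\delta\asymp L/\lambda$. Moreover $B(\hat h,K')=o(\delta)$. There is a constant $c_0>0$ such that, for each fixed $\eta\in(0,\sigma)$, the set*
$$C_\eta=\{y:b(y)<\sigma-\eta\}$$
*eventually has size at most $(1-c_0)T$. Here $b$ is as in Lemma 3.*

*Proof:* Let $\nu$ be the restriction of $K$ to $U\setminus M$. Call a row or column *light* if its $\nu$-mass is at most $\theta$, and *heavy* otherwise. Define:

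- $h$, the part of $\nu$ in light columns, with mass $\delta$;
- $h'$, the part of $\nu$ in light rows and heavy columns, with mass $\delta'$;
- $\delta_r$, the mass of $\nu$ in light rows;
- $p$, the total mass of the entries of $K$ on $M$ that are at most $\theta$.

Put $K'=K-h$ and $z=\max(\delta,\delta_r)$. Then $p+z\le1$ and $\delta'\le z$.

There are at most $1/\theta$ heavy rows, at most $1/\theta$ heavy columns, and at most $1/\theta$ entries larger than $\theta$. Split $M$ into two classes by entry size, and split $U\setminus M$ into four classes by row and column type. Conditioning on the class gives the first bound below. Merging the two classes that make up $h$ gives the second:
$$H(K)\le p\log k+\delta\log m+\delta_r\log n+O(\log L),\tag{12}$$
$$H(K)\le p\log k+\delta H(\hat h)+\delta'\log n+O(\log L).\tag{13}$$
Apply (11) to the part of $\nu$ that defines $z$, paired with itself and with the small entries on $M$. This gives $B(K,K)\ge\sigma(z^2+2pz)-O(L^{-2})$. Together with (12),
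$$\Phi(K)\le p\log k+zL-(z-\delta)\log m-\sigma\lambda(z^2+2pz)+o(S).\tag{14}$$

*Low regime.* We have
$$zL-\sigma\lambda(z^2+2pz)\le(1-p)\psi.$$
Indeed, both sides are affine in $p\in[0,1-z]$. The inequality is clear at $p=0$. At $p=1-z$, the left side is at most $z(L-\sigma\lambda)\le z\psi$. Therefore
$$\Phi(K)\le p\,\Phi_M+(1-p)\Psi+o(S).$$
If $\Phi_M>\Psi$, this forces $p\to1$, which gives (a2).

If $\Psi>\Phi_M$, it forces $p\to0$. Then (14) yields $zL-\sigma\lambda z^2\ge\psi-o(S)$ and $(z-\delta)\log m=o(S)$. Hence $\delta\sim z\asymp L/\lambda$, and $S\asymp\delta L\asymp\lambda\delta^2$. By (12), $H(K)\le\delta L+o(S)$. By (11), applied to $h$ and to $h'$,
$$\lambda B(K,K)\ge\sigma\lambda\delta^2+2\lambda\delta B(\hat h,K')+\sigma\lambda\delta'^2-o(1).$$
On the other hand, $\Phi(K)\ge\psi-o(S)\ge\delta L-\sigma\lambda\delta^2-o(S)$. Comparing these bounds gives
$$B(\hat h,K')=o(\delta),\qquad\delta'=o(\delta),\qquad H(K)\ge\delta L-o(S).$$
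Now (13) gives $H(\hat h)\ge L-o(L)$. Since $T\asymp L$, Lemma 3 implies $|C_\eta|=o(L)$. This proves (b).

*High regime.* Since $\Phi(K)\ge\Phi_M-o(S)\ge-O(S)$, inequality (14) gives $z=O(L^{-1/2})$. Thus $H(K)=O(S)$, $B(K,K)=O(1/L)$ and $\delta'\log n=O(1)$. By (13) and (11),
$$\Phi(K)\le p\log k-\lambda B(K',K')+\Gamma+o(S),\tag{15}$$
where
$$\Gamma=\delta H(\hat h)-\sigma\lambda\delta^2-2\lambda\delta B(\hat h,K').$$
Along a subsequence, either $\Gamma\le o(S)$ or $\Gamma\gtrsim S$.

*First case: $\Gamma\le o(S)$.* Comparing (15) with $\Phi_M$ gives $B(K',K')\le1/k+o(1/L)$.

If $k\asymp L$, Lemma 2 applies to $\hat K'$ and gives (a1). It also gives $B(K',K')\ge(1-o(1))/k$.

If $k\gg L$, then $\xi=L\,B(K',K')\to0$. The columns of $K'$ with sum above $\sqrt\xi/L$ carry mass at most $\sqrt\xi$. In the other columns the false pairs carry mass $o(1)$, since otherwise (E1) would give $B(K',K')\gtrsim1$. This proves (a2).

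In both situations, (15) gives $\Phi(K)\le\Phi_M+o(S)$. So the first case occurs only when $\Phi_M>\Psi$.

*Second case: $\Gamma\gtrsim S$.* Then $\delta\asymp L^{-1/2}$, $H(\hat h)\gtrsim L$ and $B(\hat h,K')\le L/(2\lambda)$. Let $C^0=\{y:b(y)\le L^{-1/4}\}$ and $t=|C^0|$. The mass of $K'$ outside the columns $C^0$ is $O(L^{-1/4})$. Hence $t\ge1$ and, by Cauchy–Schwarz, $B(K',K')\ge(1-o(1))/t$. As $B(K',K')=O(1/L)$, it follows that
$$\lambda B(K',K')\ge\lambda/t-o(S).$$

Apply Lemma 3 to $\min(t,T)$ columns of $C^0$. Since $H(\hat h)\gtrsim L$ and $T\sim L/(2\ell)$, we obtain $t\le(1-2c_0)T$ for a constant $c_0>0$. In particular, $p\le t\theta+o(1)=o(1)$.

Apply Lemma 3 again, to $C^0$ together with $j=\min(|C_\eta\setminus C^0|,\,T-t)$ further columns of $C_\eta$. This gives
$$H(\hat h)\le L-2\ell t-jI(\sigma-\eta)+o(L).$$
The pair $(t,\delta)$ is allowed in the definition of $\Psi$, so (15) becomes
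$$\Phi(K)\le\Psi-\delta jI(\sigma-\eta)-2\lambda\delta B(\hat h,K')+o(S).$$
Thus the second case occurs only when $\Psi>\Phi_M$, and then $j=o(L)$ and $B(\hat h,K')=o(\delta)$. Since $T-t\gtrsim L$, we get $|C_\eta|\le t+o(L)\le(1-c_0)T$. This proves (b). ∎

### E. Above the Threshold

Let $\lambda\ge\lambda_0=(1+\varepsilon)\lambda_*$, and let $K$ maximize $F$. Comparison with $K^M$ gives
$$H(K)-\log k-\lambda\big(B(K,K)-1/k\big)\ge-\Delta.\tag{16}$$
This remains true with $\lambda_0$ in place of $\lambda$. That is clear if $B(K,K)\ge1/k$. Otherwise it follows from $H(K)\ge-\log\|K\|_2^2\ge\log k$. Lemmas 4(a) and 5, applied at $\lambda_0$, show that $K$ satisfies (a1) or (a2).

In both cases $\rho=K(U\setminus M)\to0$, and $(BK)_v\le K_v+\rho=o(1)$ uniformly in $v\in M$. By (4),
$$\frac{\rho}{\min_{v\in M}K_v}\le e^{o(\lambda)}\sum_{u\notin M}e^{-2\lambda(BK)_u}.\tag{17}$$

*Case (a1).* By (E4), $(BK)_u\ge\kappa-o(1)$ for every $u\notin M$. Since $L=o(\lambda)$, the right side of (17) is at most $e^{-\kappa\lambda}$.

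*Case (a2).* Put $\xi=\sigma\varepsilon/12$. By (9), $2\lambda(\sigma-2\xi)\ge L+4\xi\lambda$ for large $n$. Let
$$A=\{u\notin M:(Bg_0)_u<\sigma-\xi\},\qquad r'=\lceil\log^2k\rceil.$$
By (E1) with $U_0=M$ and $r\gg L$, the set $A$ cannot contain $r'$ pairs in distinct columns, or $r'$ pairs in distinct rows. Hence $|A|\le r'^2$.

Let $g$ be the restriction of $K$ to $M$. Since $\|g-g_0\|_1\to0$,
$$\sum_{u\notin M\cup A}e^{-2\lambda(Bg)_u}\le e^{-4\xi\lambda},\qquad\text{and so}\qquad\sum_{u\notin M}e^{-2\lambda(Bg)_u}\le k.\tag{18}$$

It remains to control the pairs in $A$. Let $K^\circ$ maximize $F$ among distributions on $M$. Then $\log K^\circ_v+2\lambda K^\circ_v+D_v/\beta$ is constant on $M$, so $e^{-\Delta}/k\le K^\circ_v\le e^{\Delta}/k$. The same condition gives the identity
$$F(\hat g)=F(K^\circ)-R,\qquad R=\mathrm{KL}(\hat g\|K^\circ)+\lambda\|\hat g-K^\circ\|_2^2.$$
Expand $F(K)$ over $M$ and its complement. Discard the self-interaction and the descriptor cost of the false pairs. The Gibbs variational inequality and (18) give
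$$F(K)\le H(\rho,1-\rho)+(1-\rho)F(\hat g)+\lambda\rho\|\hat g\|_2^2+\rho\log k.$$
We have $F(K)\ge F(K^\circ)\ge\log k-\lambda/k-\Delta$ and $\lambda\|\hat g\|_2^2\le2R+2e^\Delta\lambda/k$. Substituting,
$$(1-3\rho)R\le H(\rho,1-\rho)+\rho\Delta+\rho(1+2e^\Delta)\lambda/k=o(1+\lambda/k).$$
Pinsker's inequality and Cauchy–Schwarz give $R\ge(\frac12+\lambda/k)\|\hat g-K^\circ\|_1^2$. Hence $\|K-K^\circ\|_1\to0$.

By (E4), $(BK)_u\ge e^{-\Delta}\kappa-o(1)$ for every $u\notin M$. Use this bound in (17) on $A$, whose size is $e^{o(\lambda)}$, and use (18) elsewhere. We obtain (7) with $c=\min(e^{-\Delta}\kappa,\xi)$. This proves (i).

### F. Below the Threshold

If $\lambda<L/5$, then (4) gives
$$\sum_{y\ne x}K_{x,y}/K_{x,x}\ge(m-1)e^{-2L/5-\Delta}>1$$
for every $x\in V$. No true pair satisfies (6).

Now let $L/5\le\lambda\le(1-\varepsilon)\lambda_*$. A maximizer $K$ of $F$ has $\Phi(K)\ge\max\Phi-\Delta$. By Lemma 4(b), Lemma 5(b) applies. Fix a small $\eta>0$ and put $C=C_\eta$. The mass of $K'$ outside the columns $C$ is at most $B(\hat h,K')/(\sigma-\eta)=o(\delta)$.

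Take $x\in V\setminus C$ whose row has $\hat h$-mass at most $\eta$. This excludes at most $(1-c_0)T+1/\eta\le T$ visible points. Let $Y_x$ consist of the points of $Y\setminus(C\cup\{x\})$ that have the same signature on $C$ as $x$. By (E2), $|Y_x|\ge m^{c_0}/4$.

For $y\in Y_x$, we have $B_{(x,y),v}=B_{(x,x),v}$ whenever the column of $v$ lies in $C$. Consequently,
$$(BK')_{(x,y)}\le(BK')_{(x,x)}+o(\delta).$$
Since $x\notin C$, we have $(B\hat h)_{(x,x)}\ge\sigma-\eta$. By (E1) and (2), the average of $(B\hat h)_{(x,y)}$ over $y\in Y_x$ is at most $\sigma+\eta+o(1)$. The average of $(BK)_{(x,y)}-(BK)_{(x,x)}$ is therefore at most $3\eta\delta$, uniformly in $x$. Equation (4) and Jensen's inequality give
$$\sum_{y\in Y_x}\frac{K_{x,y}}{K_{x,x}}\ge\frac{m^{c_0}}4\exp(-\Delta-6\eta\lambda\delta).$$
Here $\lambda\delta=O(L)$, $\log m\ge L/2$, and $c_0$ does not depend on $\eta$. For small enough $\eta$, the right side tends to infinity, so $(x,x)$ fails (6). At most $T\le\frac12\log_qm$ true pairs remain. This proves (ii). ∎

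## Appendix C: Proof of Proposition 3

(i) Suppose $k=O(L)$ and $\lambda\ge(1+\varepsilon)\lambda_*$. By Lemma 1, (E1)–(E3) fail with probability $e^{-\omega(k)}$. The argument of Appendix B-E applies for every fixed $\kappa>0$.

Suppose instead that $\lambda\gg kL$. Then (16) gives $B(K,K)\le1/k+(L+\Delta)/\lambda=(1+o(1))/k$. Lemma 2 puts us in case (a1), and only (E3) and (E4) are needed.

In both cases,
$$p_{\rm fail}\le e^{-\omega(k)}+nmq^{-2k}e^{(\gamma(\kappa)+o(1))k}.$$
Since $n=e^{o(k)}$ and $\kappa$ is arbitrarily small, the claim follows.

(ii) First let $k\ge(1+\varepsilon)L/\ell$. Fix $x\in V$ and reveal $\pi$ on $V\setminus\{x\}$. The posterior law of $\pi(x)$ is uniform on the unused points of $Y$ whose $2(k-1)$ labels with the revealed partners agree with those of $x$. Each of the $m-k$ clutter points has this property independently with probability $q^{-2(k-1)}$. The error probability is therefore at least
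$$\tfrac12\Big(1-\big(1-q^{-2(k-1)}\big)^{m-k}\Big)\gtrsim(m-k)q^{-2k}\ge\frac{m}{k+1}\,q^{-2k}.$$

Now let $k\le(1-\varepsilon)L/\ell$. Since $n\le k/\tau$, we have $m\ge2k^2q^k$ for large $n$. Condition on the logo labels, and let $\mathbb E_0$ refer to independent uniform labels on the test image. Let $\Lambda_y$ be the likelihood ratio of the test image given $\pi(x)=y$.

For a fixed injection, the likelihood ratio is $q^{k(k-1)}$ times the indicator that it preserves all labels. If the images of two injections share $i+1$ points, the product of their ratios has expectation at most $q^{i(i+1)}$. Two independent uniform injections that send $x$ to $y$ share $i$ further image points with probability at most $(k^2/m)^i$. Hence
$$\mathbb E_0\Lambda_y^2\le\sum_{i\ge0}(k^2q^k/m)^i\le2.$$
Any procedure therefore finds $\pi(x)$ with probability at most
$$\frac1m\,\mathbb E_0\max_y\Lambda_y\le\frac1m\Big(\sum_y\mathbb E_0\Lambda_y^2\Big)^{1/2}\le\sqrt{2/m}.$$
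A union bound over $x\in V$ gives $k\sqrt{2/m}\to0$. ∎
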